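\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}
\title{Universal Caching with Optimal Data-Dependent Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A caching policy is universal if it competes with every finite-state prefetcher on every request sequence. Joshi and Sinha gave the first data-dependent regret bound for this problem, but their bound grows almost linearly with the horizon even when some prefetcher never misses. In this paper, we determine the optimal data-dependent regret together with its leading constant. Suppose that there are $N$ files, that the cache holds $C\geq2$ of them, and that the best $S$-state prefetcher misses at most $L$ times. As $S\to\infty$, uniformly in the other parameters, the minimax regret is asymptotic to an explicit function of order $\sqrt{LH}+H$, where $H=\min\{(C-1)S+L,(N-1)S\}\ln S$. The same holds for $C=1$ when $L\geq S$. In particular, the size of the library plays no role until $L$ exceeds $(N-C)S$. One policy attains the bound without knowing $N$, $S$, $L$ or the horizon. A variant runs in polynomial time and pays an extra term that does not grow with the horizon. The policy aggregates partially built machines, and the matching lower bound embeds a random code in the transition table of a prefetcher.
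\end{abstract}

\section{Introduction and Related Work}
We study online caching with a library $[N]=\{1,\ldots,N\}$ and a cache of capacity $1\leq C<N$. The value $N=\infty$ is allowed. In round $t$, a policy $\pi$ prefetches a random set of at most $C$ files, and then a file $x_t$ is requested. The sequence $x^T=(x_1,\ldots,x_T)$ is arbitrary and is fixed in advance. Let $y_{t,i}$ be the probability that file $i$ is prefetched in round $t$. It is a function of $x^{t-1}$, and $\sum_i y_{t,i}\leq C$. Conversely, Madow's sampling \cite{madow} realizes any such vector of probabilities, as in the \textsc{Sage} framework \cite{sage}. We therefore identify a policy with its vectors $y_t$, and count its misses in expectation:
\[
L^\pi(x^T)=\sum_{t=1}^T(1-y_{t,x_t}).
\]

\begin{definition}[Finite State Prefetcher (FSP) \cite{kv}]
An FSP has a finite set of states, an initial state, a transition function $g$ and a prefetching function $f$. In state $s$ it caches a set $f(s)$ of $C$ files. After the request $x$ it moves to the state $g(s,x)$.
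\end{definition}

Let $L_S^*(x^T)$ be the fewest misses incurred on $x^T$ by an FSP with at most $S$ states. Randomizing $f$ would not lower this number. The regret of $\pi$, and the best data-dependent guarantee that any policy can offer, are
\[
\mathcal R_S^\pi(x^T)=L^\pi(x^T)-L_S^*(x^T),\qquad
V_S(L)=\inf_\pi\ \sup_{T,\;x^T:\,L_S^*(x^T)\leq L}\mathcal R_S^\pi(x^T).
\]
Here $L\geq0$ is an integer, and the policy in the infimum may know $N,C,S$ and $L$. All implied constants in this paper are absolute.

Feder, Merhav and Gutman \cite{fmg} introduced the finite-state benchmark for $N=2$ and $C=1$, and Krishnan and Vitter \cite{kv} extended it to caching. The work closest to ours is that of Joshi and Sinha \cite{js}. For every order $k$, their Theorem~2 gives a policy with
\begin{equation}\label{eq:js}
\mathcal R^\pi_S\leq T\min\bigg\{1-\frac CN,\sqrt{\frac{\ln S}{2(k+1)}}\bigg\}
+\sqrt{2N^kC L_k^{\rm Mar}\ln\frac{Ne}{C}}+N^kC\ln\frac{Ne}{C},
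\end{equation}
where $L_k^{\rm Mar}$ counts the misses of the best Markov prefetcher of order $k$. Their Theorem~3 avoids the choice of $k$ by Lempel--Ziv parsing. For fixed $N$, $C$ and $S\geq2$, the right side of \eqref{eq:js} is at least of order $T/\sqrt{\ln T}$, even if $L_S^*=0$. The first term comes from replacing the FSP by a Markov prefetcher, and it persists in the recent extension of \cite{fmg} to richer automata \cite{cifuentes}.

If computation is ignored, one can run \textsc{Hedge} \cite{fs} over all $S^{NS}\binom NC^S$ prefetchers. With $G$ denoting the logarithm of this number, the result is $V_S(L)\leq\sqrt{2LG}+G$. Since $G\geq NS\ln S$, this bound is at least linear in the size of the library. It may look unavoidable, because $S$-state automata over $N$ letters have VC dimension $(N-1+o(1))S\log_2S$ \cite{it}. Optimal bounds in terms of the comparator's loss are known for unstructured experts \cite{vovk,cb,bp} and for binary classification \cite{filmus}, and prediction with lists is studied in \cite{list}. In those settings the adversary supplies the advice or the instances at no cost. In caching, it can steer a machine only through requests, on which the machine is itself scored. For $C=1$, Kosoy \cite{kosoy} obtains $O(z\ln T)$ mistakes over any alphabet, where $z$ is the number of LZ77 factors of the sequence.

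\emph{Our result.} Put $q=1/(C+1)$ and
\begin{equation}\label{eq:rho}
\gamma(\eta)=-\frac1q\ln\big(1-q+qe^{-\eta}\big),\qquad
\rho(L,D)=\inf_{\eta>0}\frac{\eta L+D}{\gamma(\eta)}-L,\qquad
\kappa=\frac1{(C+1)\ln(1+1/C)}.
\end{equation}
Define the effective number of transitions by
\begin{equation}\label{eq:m}
m=\min\{(C-1)S+L,\ (N-1)S\}.
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} show that, if $C\geq2$ or $L\geq S$, then
\begin{equation}\label{eq:main}
V_S(L)=\Big(1+O\big((\ln S)^{-1/4}\big)\Big)\,\rho(L,m\ln S)\qquad\text{as }S\to\infty,
\end{equation}
uniformly in $N$, $C$ and $L$. By Proposition \ref{prop:rho} below, this contains three regimes:
\[
V_S(L)\sim
\begin{cases}
\kappa\,\big((C-1)S+L\big)\ln S, & L\leq(N-C)S,\\[2pt]
\kappa\,(N-1)S\ln S, & (N-C)S\leq L=o(NS\ln S),\\[2pt]
\sqrt{\frac{2C}{C+1}\,L\,(N-1)S\ln S}, & L/(NS\ln S)\to\infty.
\end{cases}
\]
In the remaining case, $C=1$ and $L<S$, we obtain $V_S(L)=\Theta(S+L\ln S)$ for large $S$. Thus the horizon disappears from \eqref{eq:js}. For small $L$, the \textsc{Hedge} bound is improved by a factor of order $N/C$, and the regret stays finite even for an infinite library.

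\section{A Lazy Description of Finite-State Prefetchers}
We begin with an offline question: how much of an FSP must be specified in order to imitate it? An FSP has $NS$ transitions, but only $CS$ of them can be taken without a miss. We therefore specify a transition only when it is used. Generating the transitions of an automaton on demand is familiar from Bayesian sequence modeling \cite{pfau}.

\begin{definition}[Lazy Prefetcher]\label{def:lazy}
A \emph{configuration} $c=(k,s,\Gamma)$ consists of a number of states $k$, a current state $s\in[k]$, and a finite table $\Gamma$ of entries of the form $(\text{state},\text{file})\mapsto\text{state}$. At most $C$ entries of each state are \emph{marked}. The cache $F(c)$ is the set of files $x$ for which $(s,x)$ has a marked entry. The \emph{blank} configuration is $c_\emptyset=(1,1,\emptyset)$.

On a request $x$, the lazy prefetcher follows the entry for $(s,x)$ if there is one. Otherwise it makes a \emph{random move}, which consists of two independent choices.
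\begin{enumerate}
\item With probability $1/2$, the next state $s'$ is $k+1$, and $k$ is increased by one. Otherwise $s'$ is uniform on $[k]$.
\item With probability $1/3$ each, the entry $(s,x)\mapsto s'$ is written with a mark, written without a mark, or not written. If the mark would exceed the limit $C$, nothing is written.
\end{enumerate}
\end{definition}

For finite $n\in\{C,N\}$, let $a_n=(n-1)S\ln(6S)+3S-1$. Let $\lambda_C=\ln(6S)$ and $\lambda_N=0$.

\begin{theorem}\label{thm:track}
Fix an FSP $\mathcal M$ with at most $S$ states, a finite $n\in\{C,N\}$, and a request sequence. The lazy prefetcher has a run from $c_\emptyset$ with the following property. On every prefix on which $\mathcal M$ misses $\ell$ times, the run misses at most $\ell+CS$ times and has probability at least $\exp(-a_n-\lambda_n\ell)$.
\end{theorem}

The proof is in Appendix \ref{pf:track}. The two values of $n$ correspond to two ways of handling a miss of $\mathcal M$. With $n=N$ the run records the transition for later use. With $n=C$ it guesses the next state afresh each time. The cheaper of the two gives the minimum in \eqref{eq:m}.

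\section{An Online Caching Policy with a Fixed Learning Rate}
We now treat the configurations as experts. Two things are needed: a rule that merges their caches with the best constant, and a way of keeping few of them in memory.

\subsection{Merging the advice of many caches}
\textsc{Hedge} caches a file with the probability that a random expert caches it. We use instead a nonlinear rule, which is an instance of Vovk's aggregating algorithm \cite{vovk}. For $N=2$ and $C=1$, its guarantee is the one in \cite{vovk,cb}. We shall often use that $\gamma(0)=0$ and $\gamma'(\eta)=1/(q+(1-q)e^\eta)\in[e^{-\eta},1]$. Hence $\gamma$ is increasing and concave, and
\begin{equation}\label{eq:gamma}
\eta-\eta^2/2\leq\gamma(\eta)\leq\eta,\qquad\gamma(\infty)=1/\kappa\in[1,2\ln2].
\end{equation}

\begin{proposition}\label{prop:merge}
Let $\mu$ be a finitely supported distribution on configurations, and let $\eta>0$. Define
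\begin{equation}\label{eq:merge}
Z(i)=\sum_c\mu(c)\,e^{-\eta\mathbf 1\{i\notin F(c)\}},\qquad
y_i=\max\bigg\{0,\ 1+\frac{\ln Z(i)}{\gamma(\eta)}\bigg\}.
\end{equation}
Then $y_i\in[0,1]$ and $\gamma(\eta)(1-y_i)\leq-\ln Z(i)$ for all $i$, and $\sum_iy_i\leq C$.
\end{proposition}
\begin{proof}
Only the last claim needs an argument. Let $p_i=\mu\{c:i\in F(c)\}$ and $a=1-e^{-\eta}$. Then $Z(i)=1-a(1-p_i)$ and $\sum_ip_i\leq C$. By \eqref{eq:gamma}, $y_i=0$ whenever $p_i=0$, so the set $I=\{i:y_i>0\}$ is finite. If $|I|\leq C$, we are done. Otherwise $u=1-C/|I|\geq q$. The function $v\mapsto\ln(1-av)$ is decreasing and concave and vanishes at zero. Hence
\[
\frac1{|I|}\sum_{i\in I}\ln Z(i)\leq\ln(1-au)\leq\frac uq\ln(1-aq)=-u\gamma(\eta),
\]
which gives $\sum_iy_i\leq|I|(1-u)=C$.
\end{proof}

\subsection{The \textsc{Beam} policy}
Algorithm \ref{alg:beam} discards configurations of small weight. It also returns a little weight to the blank configuration in every round, in the manner of Fixed Share \cite{hw}.

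\begin{algorithm}[h]
\caption{$\textsc{Beam}(\eta,w)$, with rate $\eta>0$ and integer width parameter $w\geq1$}\label{alg:beam}
\begin{algorithmic}[1]
\STATE Let $\mu_1$ be the point mass $\delta_{c_\emptyset}$.
\FOR{$t=1,2,\ldots$}
\STATE Prefetch according to \eqref{eq:merge} with $\mu=\mu_t$. Observe $x_t$. Set $Z_t=Z(x_t)$ and $u_t=t+2^w$.
\STATE Give each $c$ the mass $\mu_t(c)e^{-\eta\mathbf 1\{x_t\notin F(c)\}}/Z_t$. Let $\nu_t$ be the image of this distribution under one step of the lazy prefetcher on $x_t$.
\STATE \emph{Prune} every $c$ with $\nu_t(c)<u_t^{-3}$ by moving its mass to $c_\emptyset$. Call the result $\nu'_t$.
\STATE Set $\mu_{t+1}=(1-u_t^{-2})\nu_t'+u_t^{-2}\delta_{c_\emptyset}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

After round $t$, the policy stores at most $u_t^3+1$ configurations.

\begin{theorem}\label{thm:beam}
Let $n\in\{C,N\}$ be finite, and suppose that $w\ln2\geq a_n+\eta CS$. If some FSP with at most $S$ states misses $\ell$ times on $x^T$, then
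\[
\gamma(\eta)\,L^{\textsc{Beam}(\eta,w)}(x^T)\leq\eta(\ell+CS)+a_n+\lambda_n\ell+1.
\]
\end{theorem}

The proof is in Appendix \ref{pf:beam}. The run that imitates the FSP may be pruned many times. Whenever this happens, however, the blank configuration outweighs it by a factor of at least $u_t$, which pays for building the machine again.

\subsection{The value of the best learning rate}
Optimizing a bound of this form over $\eta$ leads to the function $\rho$ of \eqref{eq:rho}. Its properties are proved in Appendix \ref{pf:rho}. We write $\kl$ for the binary relative entropy in nats.

\begin{proposition}\label{prop:rho}
The function $\rho$ is concave, homogeneous of degree one, and nondecreasing in each argument. For $L\geq0$ and $D>0$, the following hold.
\begin{enumerate}
\item[(a)] There are unique $\theta\in[0,q)$ and $\tau>0$ with $L=\tau\theta$ and $D=\tau\,\kl(\theta\|q)$, and then $\rho(L,D)=\tau(q-\theta)$. If $L>0$, the infimum in \eqref{eq:rho} is attained at some $\eta^*\leq2\rho(L,D)/L$.
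\item[(b)] $\rho(0,D)=\kappa D$, and $\sqrt{2(1-q)LD}\leq\rho(L,D)\leq\sqrt{2(1-q)LD}+2D$.
\item[(c)] $\rho(L+\delta D,D)\leq\rho(L,D)+O(\delta\ln(1/\delta))D$ for $0<\delta\leq1/2$.
\end{enumerate}
\end{proposition}

\section{An Optimal Universal Caching Policy}
It remains to choose $\eta$ and $w$ online without losing the leading constant. For integers $d\geq2$ and $h,w\geq1$, define the \emph{base policy} $(d,h,w)$ as follows. It sleeps, caching nothing, until the first round $t$ with $t^{10}\geq\max\{d,h,w\}$. In each round from then on, it selects the largest rate
\begin{equation}\label{eq:ladder}
\eta\in\{hd^{-2},hd^{-3},\ldots\}\quad\text{such that}\quad\eta^2(1+X)\leq d,
\end{equation}
where $X$ counts its misses since waking up. It runs $\textsc{Beam}(\eta,w)$, and starts a fresh copy whenever the rate changes.

The policy $\mathsf U$ averages the vectors $y_t$ of the base policies, using \textsc{Hedge} with a self-confident rate \cite{acg,hp}. The prior is
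\[
p(d,h,w)=\big[d(d-1)\,h(h+1)\,w(w+1)\big]^{-1}.
\]
In round $t$, the base policy $e$ has weight proportional to $p(e)\exp(-\epsilon_tL^e(x^{t-1}))$, where $\epsilon_t=(1+L^{\mathsf U}(x^{t-1}))^{-1/2}$. The policy $\mathsf U_{\rm poly}$ is defined in the same way, except that a base policy also sleeps until $t\geq2^w$. Both policies depend on $C$ alone.

\begin{theorem}\label{thm:upper}
Let $S\geq1$ and $L\geq0$, let $m$ be as in \eqref{eq:m}, and put $D=m\ln(6S)+3S$. For every $T$ and every $x^T$ with $L_S^*(x^T)\leq L$,
\begin{equation}\label{eq:upper}
\mathcal R_S^{\mathsf U}(x^T)\leq\rho(L+CS,D)+CS+O\big(\sqrt{L+D}\,\ln D\big)=O\big(\sqrt{LD}+D\big).
\end{equation}
If $S$ is large, and $C\geq2$ or $L\geq S$, then
\begin{equation}\label{eq:sharp}
\mathcal R_S^{\mathsf U}(x^T)\leq\bigg(1+O\Big(\frac{\ln\ln S}{\ln S}\Big)\bigg)\rho(L,m\ln S).
\end{equation}
The policy $\mathsf U_{\rm poly}$ satisfies both bounds with the additional term $(6S)^{O(nS)}$, where $n=C$ if $L\leq(N-C)S$ and $n=N$ otherwise.
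\end{theorem}

The proof is in Appendix \ref{pf:upper}.

\textsc{Example 1:} Let the requests be generated by a $Q$-state machine, so that $L_Q^*=0$, as in \cite[Example 2]{js}. For $C\geq2$, the policy $\mathsf U$ incurs at most $(\kappa+o(1))(C-1)Q\ln Q$ misses in total, whatever the horizon and the library.

\textsc{Example 2:} The policies do not depend on $N$, so Theorem \ref{thm:upper} may always be applied with $N=\infty$. This gives
\[
L^{\mathsf U_{\rm poly}}(x^T)\leq(\kappa+o(1))\ln S\cdot L_S^*(x^T)+(6S)^{O(CS)}.
\]
Letting $N$ and $L$ grow in Theorem \ref{thm:lower} below shows that the competitive ratio $(\kappa+o(1))\ln S$ is optimal among all guarantees whose additive term is independent of the library.

\subsection*{Running time}
In round $t$, at most $t^{30}$ base policies are awake. The sleeping ones all have the same loss and can be handled as one expert. Thus $\mathsf U$ performs a finite, though possibly exponential, computation in each round. In $\mathsf U_{\rm poly}$, every active copy of \textsc{Beam} stores $O(t^3)$ configurations, each with $O(t)$ entries and $O(t)$ successors. Round $t$ therefore takes $t^{O(1)}$ operations on real numbers and file names, independently of $N$, $C$ and $S$. We have not optimized the exponent.

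For $S=1$ or for short horizons, the bounds of \cite{js} can be smaller than ours. Any one policy $\pi$ of \cite{js} can be added to the pool with prior weight $1/2$. By \eqref{eq:master} below, this preserves Theorem \ref{thm:upper} and also guarantees at most $L^\pi+O(\sqrt{1+L^\pi})$ misses.

\subsection*{A matching lower bound}
No policy improves on \eqref{eq:sharp} to first order, even if it knows all the parameters and has unlimited time.

\begin{theorem}\label{thm:lower}
There is an absolute constant $S_0$ such that, for all $S\geq S_0$, $N>C\geq1$ and $L\geq0$,
\[
V_S(L)\geq\Big(1-O\big((\ln S)^{-1/4}\big)\Big)\rho(L,m\ln S).
\]
If $C=1$, then also $V_S(L)\geq S/2$.
\end{theorem}

The proof is in Appendix \ref{pf:lower}. A vanishing fraction of the states stores a code with $S^{1-o(1)}$ words, and about $m$ transitions point to secret codewords. Each secret lets the FSP do well on a block of requests that looks almost uniform to an online policy.

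\section{Conclusion}
We determined the minimax regret against $S$-state prefetchers as a function of the number of misses of the best one, and attained it with a single policy. The regret is governed by the number of transitions that a prefetcher can use within its budget of misses. Two questions remain. One is the leading constant when $C=1$ and $L<S$. The other is how far the additive term of the polynomial-time policy, which is exponential in $S$, can be reduced.

\appendices
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:track}}\label{pf:track}
Number the states of $\mathcal M$ in the order of their first visits. At a random move on the pair $(s,x)$, let the run choose the next state $g(s,x)$. If $x\in f(s)$, it writes a marked entry. If $x\notin f(s)$, it writes an unmarked entry when $n=N$, and nothing when $n=C$. The limit on marks is respected, and the run is always in the same state as $\mathcal M$. If the run misses while $\mathcal M$ hits, then a pair $(s,x)$ with $x\in f(s)$ is occurring for the first time. This happens at most $CS$ times.

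Suppose that after a given prefix the run has $k\leq S$ states and has made $E$ random moves. Then $E\leq Nk$ if $n=N$, and $E\leq Ck+\ell$ if $n=C$. Exactly $k-1$ of the moves create a state, and each of these has probability at least $1/6$. Every other random move has probability at least $1/(6S)$. The negative logarithm of the probability of the run is therefore at most
\[
(k-1)\ln6+(E-k+1)\ln(6S)\leq S\ln6+\ln S+(n-1)S\ln(6S)+\lambda_n\ell\leq a_n+\lambda_n\ell,
\]
where we used $\ln6<2$ and $\ln S\leq S-1$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:beam}}\label{pf:beam}
Let $\ell_t$ count the misses of the FSP before round $t$. Put $\beta=\eta+\lambda_n$ and $A=a_n+\eta CS$, so that $u_t\geq2^w\geq e^A$. Define
\[
W_t=\prod_{j<t}Z_j,\qquad\Pi_t=\prod_{j<t}(1-u_j^{-2})\geq\prod_{u\geq2}(1-u^{-2})=\frac12.
\]
By Proposition \ref{prop:merge}, $\gamma(\eta)L^{\textsc{Beam}}\leq-\ln W_{T+1}$. It suffices to prove that $W_{T+1}\geq\frac12e^{-\beta\ell-A}$.

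Call $t\leq T+1$ an \emph{anchor} if $W_t\mu_t(c_\emptyset)\geq\Pi_te^{-\beta\ell_t}$. The time $t=1$ is an anchor. Let $t_0$ be the last one. Apply Theorem \ref{thm:track} to the requests from round $t_0$ on, with the FSP started in the state it occupies in that round. This gives a run $c_{t_0}=c_\emptyset,c_{t_0+1},\ldots,c_{T+1}$. Line 4 of the algorithm gives
\[
W_{t+1}\nu_t(c_{t+1})\geq W_t\mu_t(c_t)\,e^{-\eta\mathbf 1\{x_t\notin F(c_t)\}}\Pr(c_t\to c_{t+1}).
\]
If $c_{t+1}$ is not pruned in round $t$, we also have $\mu_{t+1}(c_{t+1})\geq(1-u_t^{-2})\nu_t(c_{t+1})$.

Suppose that the run is first pruned in round $t\in[t_0,T]$. Multiplying these inequalities from $t_0$ on and using Theorem \ref{thm:track}, we obtain $W_{t+1}\nu_t(c_{t+1})\geq\Pi_te^{-\beta\ell_{t+1}-A}$. Since $\nu_t(c_{t+1})<u_t^{-3}$, it follows that
\[
W_{t+1}\mu_{t+1}(c_\emptyset)\geq W_{t+1}u_t^{-2}\geq u_tW_{t+1}\nu_t(c_{t+1})\geq\Pi_{t+1}e^{-\beta\ell_{t+1}}.
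\]
Then $t+1$ is an anchor, which contradicts the choice of $t_0$. Hence the run is never pruned, and the same multiplication gives $W_{T+1}\geq W_{T+1}\mu_{T+1}(c_{T+1})\geq\Pi_{T+1}e^{-\beta\ell-A}$.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:rho}}\label{pf:rho}
By \eqref{eq:gamma}, $\rho$ is an infimum of linear functions of $(L,D)$ with nonnegative coefficients. This proves the first sentence.

(a) The ratio $\theta/\kl(\theta\|q)$ increases continuously from $0$ to $\infty$ on $[0,q)$, which gives $\theta$ and $\tau$. Differentiation shows that
\[
\sup_{\eta>0}\big(q\gamma(\eta)-\eta\theta\big)=\kl(\theta\|q).
\]
For $\theta>0$, the supremum is attained at $\eta^*=\ln\big(1+\frac{q-\theta}{\theta(1-q)}\big)$. For $\theta=0$, it is approached as $\eta\to\infty$. Thus $\inf_\eta(\eta L+D)/\gamma(\eta)=\tau q$, and $\eta^*\leq2(q-\theta)/\theta=2\rho/L$.

(b) The value at $L=0$ follows from \eqref{eq:gamma}. We have $\kl(\theta\|q)=\int_\theta^q\frac{u-\theta}{u(1-u)}\,du$. Since $q\leq1/2$, the denominator lies between $\theta(1-q)$ and $q(1-q)$. Hence
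\begin{equation}\label{eq:kl}
\frac{(q-\theta)^2}{2q(1-q)}\leq\kl(\theta\|q)\leq\frac{(q-\theta)^2}{2\theta(1-q)}.
\end{equation}
By (a), this says that $2(1-q)LD\leq\rho^2\leq2(1-q)(L+\rho)D$, which implies the claim.

(c) By concavity and homogeneity, the increment is at most $(\rho(\delta,1)-\kappa)D$. Take $\eta=\ln(2/\delta)$. Then $1/\kappa-\gamma(\eta)=\int_\eta^\infty\gamma'\leq2e^{-\eta}=\delta$. Therefore $\rho(\delta,1)\leq(1+\delta\eta)/(1/\kappa-\delta)=\kappa+O(\delta\ln(1/\delta))$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
The bound \eqref{eq:upper} and the number $n$ are nondecreasing in $L$. In Steps 1--3 we may therefore assume that $L=L_S^*(x^T)$, and we fix an optimal FSP. The choice of $n$ gives
\begin{equation}\label{eq:D}
a_n+\lambda_n\ell+1\leq D\qquad\text{for all }\ell\leq L.
\end{equation}
Note also that $D\geq\max\{CS,3S\}$.

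\emph{Step 1: Choice of a base policy.} Let $L'=L+CS$ and $\rho'=\rho(L',D+3)$, and let $\eta^*$ attain the infimum that defines $\rho'$. Since $m\leq L'$ and $S\leq L'$, the ratio $v=(D+3)/L'$ is $O(\ln(6S))$. Proposition \ref{prop:rho} gives $\eta^*\leq2\rho'/L'\leq2\sqrt{2v}+4v$. Consequently,
\[
\eta^*=O(\ln(6S)),\qquad(\eta^*)^2(1+L'+\rho')=O\big(L'v(1+v)^2\big)=O\big(D\ln^2(6S)\big)=O(D^2).
\]
Choose an integer $d=O(D^2)$ with $d\geq4D$ and $d\geq(\eta^*)^2(1+L'+\rho')$. Let $j\geq2$ be the least integer with $\eta^*d^j\geq d$, and set
\[
h=\lfloor\eta^*d^j\rfloor,\qquad\eta=hd^{-j},\qquad w=\big\lceil(a_n+CS\max\{1,\eta^*\})/\ln2\big\rceil.
\]
Then $(1-1/d)\eta^*\leq\eta\leq\eta^*$. If $j=2$, then $\eta$ is the largest rate available in \eqref{eq:ladder}. If $j>2$, then $h<d^2$ and all available rates are below one. In both cases Theorem \ref{thm:beam} applies to every available rate. Moreover, $h=O(D^5)$, $w=O(D^2)$, and $w=O(nS\ln(6S))$.

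\emph{Step 2: Misses of the base policy.} We claim that the base policy $e=(d,h,w)$ never uses a rate below $\eta$, and that its count $X$ never exceeds $L'+\rho'$. If $X\leq L'+\rho'$ before a round, then $\eta^2(1+X)\leq d$, so the rate in that round is at least $\eta$. By induction, it suffices to bound $X$ at a time up to which all rates have been at least $\eta$.

The rates do not increase, so each is used on one interval of rounds. Consider an interval with rate $\eta_i=\eta d^i$, where $i\geq1$. Then $\eta_i<1$. Let $X_i$ and $\ell_i$ be the misses of $e$ and of the FSP on this interval. Condition \eqref{eq:ladder} in its last round gives $X_i\leq d/\eta_i^2$. Theorem \ref{thm:beam}, together with \eqref{eq:gamma} and \eqref{eq:D}, yields
\[
X_i\leq\ell_i+CS+\frac D{\eta_i}+\frac{\eta_iX_i}2\leq\ell_i+\frac{2D+d/2}{\eta_i}\leq\ell_i+\frac d{\eta_i}.
\]
Here $\sum_{i\geq1}d/\eta_i\leq2/\eta$. On the interval with rate $\eta$, which may be empty, we have $\gamma(\eta)X_0\leq\eta(\ell_0+CS)+D$. Adding these bounds and using $\gamma(\eta)\leq\eta$, we get $\gamma(\eta)X\leq\eta L'+D+2$. Concavity gives $\eta/\gamma(\eta)\leq\eta^*/\gamma(\eta^*)$. Also $(\eta^*/\eta)(D+2)\leq\frac d{d-1}(D+2)\leq D+3$. Thus
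\[
X\leq\frac{\eta^*L'+D+3}{\gamma(\eta^*)}=L'+\rho',
\]
which proves the claim. If $e$ sleeps for $\sigma$ rounds, then $L^e\leq\sigma+L'+\rho'$. For $\mathsf U$ we have $\sigma=O(\sqrt D)$, and for $\mathsf U_{\rm poly}$ we have $\sigma\leq O(\sqrt D)+2^w$.

\emph{Step 3: Aggregation.} We include the standard argument. Let $\hat\ell_t$ and $\hat L_t$ be the current and cumulative misses of the averaging policy, and put
\[
\Phi_t(\epsilon)=-\frac1\epsilon\ln\sum_{e'}p(e')\exp\big(-\epsilon L^{e'}(x^t)\big).
\]
Since $e^{-\epsilon z}\leq1-(\epsilon-\epsilon^2/2)z$ for $z\in[0,1]$, we have $(1-\epsilon_t/2)\hat\ell_t\leq\Phi_t(\epsilon_t)-\Phi_{t-1}(\epsilon_t)$. By the power mean inequality, $\Phi_t$ is nonincreasing in $\epsilon$. As $\epsilon_t$ is nonincreasing in $t$, these differences sum to at most $\Phi_T(\epsilon_T)\leq L^e+\epsilon_T^{-1}\ln(1/p(e))$. Further, $\epsilon_t\leq\hat L_t^{-1/2}$ gives $\sum_t\epsilon_t\hat\ell_t\leq2\hat L_T^{1/2}$. With $b=1+\ln(1/p(e))$, we obtain $\hat L_T\leq L^e+b(1+\hat L_T)^{1/2}$, and hence
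\begin{equation}\label{eq:master}
\hat L_T\leq L^e+b\sqrt{1+L^e}+b^2.
\end{equation}
Now $b=O(\ln D)$, $L'+\rho'=O(L+D)$ and $b\sqrt\sigma\leq b^2+\sigma$. Therefore
\[
\hat L_T-L\leq\rho'+CS+O\big(\sqrt{L+D}\,\ln D\big)+2\sigma.
\]
Finally, $\rho'\leq(1+3/D)\rho(L',D)=\rho(L',D)+O(\sqrt{L+D})$. This proves \eqref{eq:upper}, with the extra term $2^{w+1}=(6S)^{O(nS)}$ for $\mathsf U_{\rm poly}$.

\emph{Step 4: The leading constant.} If $C\geq2$ or $L\geq S$, then $m\geq S$. Put $H=m\ln S$. Then $H\leq D\leq(1+5/\ln S)H$ and $CS\leq m+S\leq2D/\ln S$. Proposition \ref{prop:rho} gives
\[
\rho(L+CS,D)+CS\leq\rho(L,D)+O\Big(\frac{\ln\ln S}{\ln S}\Big)D,\qquad\rho(L,D)\leq\frac DH\,\rho(L,H).
\]
It also gives $D=O(\rho(L,D))$ and $\sqrt{L+D}=O(\rho(L,D)/\sqrt D)$. Since $D\geq3S$, substituting these estimates in \eqref{eq:upper} proves \eqref{eq:sharp}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
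For the last claim, draw $S$ independent uniform requests from $\{1,2\}$. Every policy with $C=1$ misses at least $S/2$ times on average, while a suitable path of $S$ states never misses.

For the main claim, let $S$ be large, and put $B=\lfloor S/\ln^3S\rfloor$ and $K=\lceil\ln^2S\rceil$. Given $\theta\in[0,q)$, define
\[
\tau=\frac{\ln B}{\kl(\theta\|q)},\qquad r=\lceil\tau/K\rceil,\qquad b=\lfloor\tau/r\rfloor,\qquad J=rb.
\]
Since $\kl(\theta\|q)\leq\ln2$, we have $\tau\geq\ln B$. It follows that $1\leq b\leq K$ and $(1-O(1/\ln S))\tau\leq J\leq\tau$. If $r\geq2$, then $b\geq\lfloor K/2\rfloor$.

Repeat a word $z\in[C+1]^b$ periodically up to length $J$. Let $P_z$ be the law of $J$ independent requests in which $x_t=z_t$ with probability $\theta$, and $x_t$ is otherwise uniform on $[C+1]\setminus\{z_t\}$. A prefetcher that knows $z$ can leave out the file $z_t$, and then misses $J\theta$ times on average. The next result shows that a small code hides almost all of this advantage. Its proof adapts the soft-covering argument of \cite{wyner,hv} to periodic codewords.

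\begin{proposition}\label{prop:code}
There are words $z^1,\ldots,z^B\in[C+1]^b$ such that, under $P=B^{-1}\sum_iP_{z^i}$, the expected number of misses of every policy is at least
\[
J\theta+(1-\varepsilon)\tau(q-\theta),\qquad\text{where }\varepsilon=O\big((\ln S)^{-1/4}\big).
\]
\end{proposition}
\begin{proof}
Let $U$ be the uniform law on $[C+1]^J$, and put $\chi=(q-\theta)^2/(q(1-q))$. Relative entropy is at most the chi-square divergence, so \eqref{eq:kl} gives $\kl(\theta\|q)\leq\chi\leq2\,\kl(\theta\|q)$. Hence
\begin{equation}\label{eq:chi}
\tfrac12\ln S\leq J\chi\leq2\ln S.
\end{equation}
The density of $P_z$ with respect to $U$ is $\Lambda_z=\prod_t\phi_{z_t}(x_t)$, where $\phi_i(i)=\theta/q$ and $\phi_i(x)=(1-\theta)/(1-q)$ for $x\neq i$. For one uniform request, $\E\phi_i^2=1+\chi$. The average of the functions $\phi_j$ is identically one, so $\E\phi_i\phi_j=1-\chi/C\geq0$ for $j\neq i$. Let $\bar\Lambda$ be the average of $\Lambda_z$ over all words $z$. Then
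\[
\E_U\bar\Lambda^2=\big[q(1+\chi)^r+(1-q)(1-\chi/C)^r\big]^b.
\]
Since $(1-q)/C=q$, this equals one when $r=1$. When $r\geq2$, we have $r\chi\leq2(\ln S)/b\leq1$. Using $e^u\leq1+u+u^2$ for $|u|\leq1$, we bound the bracket by $1+(r\chi)^2$. Hence $\E_U\bar\Lambda^2\leq\exp(4\ln^2S/b)$. In both cases $\E_U\bar\Lambda^2=O(1)$.

Choose the $B$ words independently and uniformly. In the following display, the requests are drawn from $P_{z^1}$:
\begin{align*}
\E\,\KL(P\|U)&=\E\ln\Big(\frac1B\sum_i\Lambda_{z^i}\Big)
\overset{(a)}\leq\E\ln\Big(\frac{\Lambda_{z^1}}B+\bar\Lambda\Big)\\
&\overset{(b)}\leq\ln2+\E\big(\ln\Lambda_{z^1}-\ln B\big)_++\ln\big(1+\E_U\bar\Lambda^2\big)
\overset{(c)}\leq\sqrt{J\chi}+O(1).
\end{align*}
Step (a) is Jensen's inequality over $z^2,\ldots,z^B$. Step (b) uses $\ln(u+v)\leq\ln2+(\ln u)_++\ln(1+v)$, Jensen's inequality, and $\E\bar\Lambda=\E_U\bar\Lambda^2$. For (c), the variable $\ln\Lambda_{z^1}$ has mean $J\,\kl(\theta\|q)\leq\ln B$. Its variance is at most $J\chi$, because $\phi\ln^2\phi\leq(\phi-1)^2$ for $\phi\geq0$. We may thus fix words for which $\KL(P\|U)=O(\sqrt{\ln S})$.

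Let $\alpha_t=\min_{i\leq C+1}P(x_t=i\mid x^{t-1})\leq q$. Every policy has $\sum_{i\leq C+1}(1-y_{t,i})\geq1$, so its conditional probability of a miss is at least $\alpha_t$. The chain rule, the data processing inequality and \eqref{eq:kl} give
\[
\KL(P\|U)\geq\sum_t\E\,\kl(\alpha_t\|q)\geq\sum_t\frac{\E(q-\alpha_t)^2}{2q(1-q)}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:chi},
\[
\sum_t\E(q-\alpha_t)\leq J(q-\theta)\sqrt{\frac{2\,\KL(P\|U)}{J\chi}}=O\big((\ln S)^{-1/4}\big)J(q-\theta).
\]
The proposition follows, since $J\geq(1-O(1/\ln S))\tau$.
\end{proof}

\emph{The prefetcher.} For each codeword $z$, build a \emph{loop} of $b$ states followed by a \emph{gate} state. The $j$th state of the loop caches $[C+1]\setminus\{z_j\}$ and advances on every request. The gate returns to the start of its loop on file $1$, and goes to a state $v_1$ on file $2$. If $C\geq2$, the gate caches $[C]$. If $C=1$, it caches file $2$ when $r=1$, and file $1$ when $r\geq2$.

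Add states $v_1,\ldots,v_{S_1}$, where $S_1=S-B(K+1)=(1-O(1/\ln S))S$. The initial state is $v_1$. Each $v_i$ caches $[C]$, and file $1$ leads from $v_i$ to $v_{i+1}$ for $i<S_1$. Call a pair $(v_i,x)$ with $x\neq1$ a \emph{slot}, and call it \emph{free} if $x\leq C$. Select
\[
M=\min\{(C-1)S_1+L,\ (N-1)S_1\}
\]
slots, including all $(C-1)S_1$ free ones. Each selected slot leads to the start of a uniformly random loop, independently of the other slots. The remaining transitions are arbitrary. This FSP has at most $S$ states.

Put $H=m\ln S$. We may assume that $m>0$, since otherwise $L=\rho(L,H)=0$. From $mS_1/S\leq M\leq m$ and $\rho(L,H)\geq\kappa H$, we get
\begin{equation}\label{eq:M}
\Big(1-O\Big(\frac{\ln\ln S}{\ln S}\Big)\Big)H\leq M\ln B\leq H,\qquad2M+1=O\Big(\frac{\rho(L,H)}{\ln S}\Big).
\end{equation}

\emph{The requests.} Go through the selected slots in a fixed order. For the slot $(v_i,x)$, request file $1$ exactly $i-1$ times and then request $x$. The FSP enters the loop of some codeword $z$. Now issue $J$ random requests with law $P_z$, in $r$ groups of $b$. Insert file $1$ after each group but the last, and file $2$ after the last. The FSP is then back in $v_1$.

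The deterministic requests and their positions do not depend on the chosen loops. The $M$ random blocks are independent with law $P$, so Proposition \ref{prop:code} applies to each block conditionally on the earlier ones. The FSP misses $X\sim\mathrm{Bin}(MJ,\theta)$ of the random requests. It also misses once for each selected slot that is not free and, only when $C=1$ and $r\geq2$, once on each exit from a gate. Its total is therefore at most $X+2M$.

Let $Y$ be the number of misses of the policy on the random requests, minus $X+2M$. The regret is at least $Y$. Propositions \ref{prop:code} and \ref{prop:rho}(a) give
\begin{equation}\label{eq:EY}
\E Y\geq(1-\varepsilon)\,\rho(M\tau\theta,\,M\ln B)-2M.
\end{equation}
It remains to choose $\theta$ so that the FSP stays within its budget. Put $\delta=1/\sqrt{\ln S}$.

\emph{Case 1: $L\leq\delta H$.} Take $\theta=0$, so that $X=0$. If $C=1$, then $\tau=\log_2B\leq K$ and $r=1$. Hence, for every $C$, the FSP misses only on the selected slots that are not free, and there are at most $L$ of these. Every outcome thus has $L_S^*\leq L$, and some outcome has $Y\geq\E Y$. By Proposition \ref{prop:rho}(c), $\rho(L,H)\leq(1+O(\delta\ln(1/\delta)))\rho(0,H)$. Together with \eqref{eq:M} and \eqref{eq:EY}, this proves the bound.

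\emph{Case 2: $L>\delta H$.} Here $m<\delta L$, so $m=(N-1)S$. In particular, $S\leq L$, $C+1\leq L$ and $2M\leq2\delta L$. By Proposition \ref{prop:rho}(a), we can choose $\theta$ so that $M\tau\theta=(1-3\delta)L$. Then \eqref{eq:M}, \eqref{eq:EY} and the homogeneity and monotonicity of $\rho$ give
\[
\E Y-1\geq\Big(1-O\big((\ln S)^{-1/4}\big)\Big)\rho(L,H)>0.
\]
On the event $\mathcal E=\{X\leq(1-2\delta)L\}$, the FSP misses at most $L$ times. Since $\E X\leq(1-3\delta)L$, Bernstein's inequality gives
\[
\Pr(\mathcal E^c)\leq\exp(-\delta^2L/2)\leq\exp\big(-L/(2\ln L)\big).
\]
Moreover, $Y\leq M\tau\leq(C+1)(L+\rho(L,H))=O(L^3)$. As $L\geq S$ is large, it follows that $\E[Y\mathbf 1_{\mathcal E^c}]\leq1$. Therefore $\E[Y\mathbf 1_{\mathcal E}]\geq\E Y-1>0$, and some outcome in $\mathcal E$ has $Y\geq\E Y-1$. Its request sequence has $L_S^*\leq L$ and the required regret.\hfill$\blacksquare$

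\end{document}
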